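# The Sample Complexity of All-Time Reachability with Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachable sets for dynamics learned by Gaussian process (GP) regression can be built from tubes around simulated posterior samples. The available guarantee asks for one sample that is uniformly $\epsilon$-close to the unknown function. For a Matérn kernel of smoothness $\nu$ in $d$ variables, this takes $\exp(\Theta(\epsilon^{-d/\nu}))$ samples. We ask how many samples the reachable set itself needs to be valid for all inputs and all times. We consider a scalar unknown function in a reproducing kernel Hilbert space ball on $[0,1]^d$, the worst case over $L$-Lipschitz systems, and $\epsilon\to0$. For $L\ne1$, and for Matérn kernels with $\nu\ge1$ or the squared-exponential kernel with $d\ge2$, the answer is
$$\exp\Big((1+o(1))\frac{\log^2(1/\epsilon)}{2|\log L|}\Big).$$
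The leading term depends on neither kernel nor dimension, and no other choice of models improves it. At $L=1$, in contrast, the known small ball exponent has the right order. For $\nu<1$, the count is stretched exponential for every $L>0$. For $\nu\ge1$ and $L\neq1$, under terminal and initial feasibility conditions, we also give a predictive controller that is safe for all times with twice the displayed exponent, whatever its horizon.

*Key words:* Gaussian processes, Reachability, Sample complexity, Model predictive control, Small ball probabilities

## 1 Introduction

GP regression [2] describes what remains uncertain about a system after learning. Safe control requires propagating this uncertainty through the dynamics. Robust methods do so one step at a time [3], which forgets that the same unknown function acts at every step. Sampling entire functions preserves this dependence [4].

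Prajapat, Köhler, Lahr, Krause and Zeilinger [1] made sampling rigorous for a fixed unknown function in a reproducing kernel Hilbert space (RKHS). They draw enough posterior samples that one is uniformly $\epsilon$-close to the truth. Lipschitz tubes around the simulated trajectories then contain the true state for all inputs and times. Their model predictive control (MPC) scheme deletes falsified samples and relies on the close sample surviving. The sample count is of order $e^{\phi(\epsilon)}$, where $\phi$ is the small ball exponent of the prior. Vignola et al. [5] use the same bound in safe reinforcement learning and report that far fewer samples suffice in experiments.

Uniform closeness is more than the reachable set requires. That set is a union of balls, and a different sample may cover the true state at each time and for each input. It is not clear that this helps, since an unbounded time interval lets the system visit the whole domain. Finite-sample results for sampled initial states or parameters [6], including recent minimax bounds [7], concern finite-dimensional uncertainty over a fixed horizon and do not settle the matter.

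We determine when it helps, keeping the samples and tube radii of [1]. The results concern a scalar unknown function on a cube and Matérn or squared-exponential kernels. They are worst-case over $L$-Lipschitz systems and asymptotic in $\epsilon$.

**Sampling without uniform closeness.** For $L\ne1$ and $\nu\ge1$, including the squared-exponential kernel, $\exp((1+o(1))\Lambda(\epsilon))$ samples suffice, where
$$\Lambda(\epsilon):=\frac{\log^2(1/\epsilon)}{2|\log L|}.$$
(Section 3)

**Lower bounds.** For $L\neq1$, every choice of models needs $\exp((1-o(1))\Lambda(\epsilon))$ of them, except possibly for the squared-exponential kernel with $d=1$. For $L=1$, posterior sampling needs $\exp(\Theta(\phi(\epsilon)))$ samples. For $\nu<1$ and any $L>0$, it needs at least $\exp(c\epsilon^{-\gamma})$ for some $\gamma>0$. Hence, for Matérn kernels, the count is quasi-polynomial in $1/\epsilon$ *if and only if* $\nu\ge1$ and $L\ne1$. (Section 4)

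**Closed-loop guarantees.** Deleting samples permanently brings back the small ball cost if a noise-free closed loop explores the domain densely. We let samples return instead. For $\nu\ge1$ and $L\neq1$, with suitable terminal ingredients and a feasible start, $\exp((2+o(1))\Lambda(\epsilon))$ samples give all-time safety and an average cost bound. (Section 5)

A squared logarithm also governs the metric entropy of exponentially stable linear systems [8,9], and our volume count for $L\ne1$ follows that idea. The objects counted here are models of an infinite-dimensional nonlinearity, whose own entropy is polynomial in $1/\epsilon$ for Matérn kernels.

*Notation:* $\mathcal B_r$ is the closed Euclidean ball of radius $r$ about the origin. The symbols $\oplus,\ominus$ denote Minkowski sum and Pontryagin difference. We set $\mathcal Z=[0,1]^d$, and $\|\cdot\|_\infty$ is the supremum norm on $\mathcal Z$. The constants $c,C>0$ may change between lines and never depend on $\epsilon$ or on the number of samples.

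## 2 Problem statement

Consider the system
$$x(t+1)=f(x(t),u(t))+B_d\big(g^\star(\pi(x(t),u(t)))+w(t)\big),\tag{1}$$
with $x(t)\in\mathbb R^{n_x}$, $u(t)\in\mathcal U\subseteq\mathbb R^{n_u}$ and $|w(t)|\le\bar w$. The continuous maps $f,\pi$ and the vector $B_d$ are known, and we normalize $\|B_d\|=1$. The map $\pi$ takes values in $\mathcal Z$ and is 1-Lipschitz in $x$. For example, it may select and clip the coordinates on which the unknown function $g^\star:\mathcal Z\to\mathbb R$ depends. It makes explicit the bounded domain that the small ball rates in [1] require.

**Gaussian process.** The prior kernel $k$ is Matérn with smoothness $\nu\in(0,\infty)$, or squared-exponential, which we label $\nu=\infty$. We fix data at points $\bar z_1,\dots,\bar z_D\in\mathcal Z$ and a noise parameter $\lambda>0$. The posterior is $\mathcal{GP}(\mu,k_D)$, and its RKHS norm satisfies [10, Appendix B]
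$$\|h\|_{k_D}^2=\|h\|_k^2+\lambda^{-2}\sum\nolimits_{i=1}^Dh(\bar z_i)^2.\tag{2}$$

**Assumption 1.** $\|g^\star-\mu\|_{k_D}^2\le2C_D$ for a known constant $C_D>0$.

**Assumption 2.** The true dynamics $f^\star:=f+B_d\,g^\star\circ\pi$ are $L$-Lipschitz in $x$, with $L>0$.

Lemma 2 of [1] supplies $C_D$ with high probability over the data. All probabilities below refer to the sampled models.

Let $G\sim\mathcal{GP}(0,k)$ and $\phi(\epsilon):=-\log\Pr(\|G\|_\infty\le\epsilon)$. For small $\epsilon$ it is known that $\phi(\epsilon)\le C\Phi(\epsilon)$, where
$$\Phi(\epsilon):=\epsilon^{-d/\nu}\quad(\nu<\infty),\qquad\Phi(\epsilon):=\frac{\log^{d+1}(1/\epsilon)}{(\log\log(1/\epsilon))^d}\quad(\nu=\infty).\tag{3}$$
See [11, Lemma 3] and [12], respectively.

**Reachable set.** Given models $g^1,\dots,g^N$, let $x^n_t(x,\boldsymbol u)$ be the solution of (1) from $x$ under the inputs $\boldsymbol u$, with $g^n$ in place of $g^\star$ and $w=0$. Let $x_t^\star(x,\boldsymbol u)$ be the noise-free true solution. The set proposed in [1] is
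$$\mathcal R_t(x,\boldsymbol u):=\bigcup_{n=1}^Nx^n_t(x,\boldsymbol u)\oplus\mathcal B_{(\epsilon+\bar w)L_t},\qquad L_t:=\sum_{i=0}^{t-1}L^i.$$
We call the models *valid* if $x(t)\in\mathcal R_t(x(0),\boldsymbol u)$ for all times, initial states, inputs and noise sequences. The argument of [1, Theorems 1 and 2] proves this simultaneous statement. It is needed because a controller chooses its inputs after seeing the samples.

**Objective.** Fix $\delta\in(0,1)$. Let $N_{\rm iid}(\epsilon,L)$ be the least number of independent posterior samples that are valid with probability at least $1-\delta$ for each system satisfying Assumptions 1 and 2. Define $N_{\rm any}(\epsilon,L)$ in the same way, but let the models have any joint law, possibly deterministic, that depends on everything except $g^\star$. By [1],
$$N_{\rm any}\le N_{\rm iid}\le\big\lceil e^{C_D+\phi(\epsilon)}\log(1/\delta)\big\rceil.\tag{4}$$
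We seek the actual growth of these numbers as $\epsilon\to0$.

## 3 Finite sampling without uniform closeness

> *How many samples are needed if each time and each input may use a different one?*

Section 3.1 gives a finite-sample bound, and Section 3.2 derives its rate.

### 3.1 Sample complexity

**Definition 1.** A *query* is a triple $(x,\boldsymbol u,t)$. Model $n$ *answers* it if
$$\|x^n_t(x,\boldsymbol u)-x^\star_t(x,\boldsymbol u)\|\le\epsilon L_t.$$
The models form a *$q$-cover* if any $q$ queries are answered by a common model.

Since $\|x(t)-x_t^\star\|\le\bar wL_t$, a 1-cover is valid. Section 5 uses 2-covers.

For $L\ne1$, fix $\eta>0$ and set $\theta=L+\eta$, requiring $\theta<1$ if $L<1$. Put $\kappa=\min\{\theta,1/\theta\}$. Let $m$ be the least positive integer with
$$\theta^m\le\epsilon\quad\text{if }L<1,\qquad 2L^{1-m}\le\epsilon\quad\text{if }L>1.\tag{5}$$
The next lemma reduces a query of any length to conditions on $m+1$ balls of geometrically decreasing radius.

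**Lemma 1.** *Let Assumption 2 hold with $L\ne1$. For each query there are points $\zeta_0,\dots,\zeta_m\in\mathcal Z$ with the following property. A model $g$ answers the query whenever $h=g-g^\star$ satisfies*
$$\|h\|_\infty\le|1-L|,\qquad |h|\le\eta\kappa^j\ \text{ on }\ \mathcal Z\cap(\zeta_j\oplus\mathcal B_{\kappa^j}),\quad 0\le j\le m.\tag{6}$$

*Proof.* The case $t=0$ is trivial, so let $t\ge1$. Write $x_i^g$ for the trajectory of the model. Set $e_i=\|x^g_i-x_i^\star\|$ and $z_i=\pi(x^\star_i,u_i)$. Then $e_0=0$ and
$$e_{i+1}\le Le_i+|h(\pi(x^g_i,u_i))|,\qquad\|\pi(x_i^g,u_i)-z_i\|\le e_i.$$
Consequently,
$$e_i\le r\ \text{ and }\ |h|\le\eta r\text{ on }\mathcal Z\cap(z_i\oplus\mathcal B_r)\quad\Longrightarrow\quad e_{i+1}\le\theta r.\tag{7}$$
Points $\zeta_j$ not specified below are arbitrary.

Suppose $L<1$. The first condition in (6) gives $e_i\le(1-L)L_i\le1$ for all $i$. Let $j_0=\max\{0,m-t\}$ and take $\zeta_j=z_{t-m+j}$ for $j_0\le j<m$. We have $e_{t-m+j_0}\le\theta^{j_0}$, because either $j_0=0$ or this error is $e_0$. Repeated use of (7) yields $e_t\le\theta^m\le\epsilon\le\epsilon L_t$.

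Suppose $L>1$. Take $\zeta_{m-i}=z_i$ for $0\le i<\min\{m,t\}$. By (7), $e_i\le\theta^{i-m}\le L^{i-m}$ for $i\le\min\{m,t\}$. If $t>m$, the first condition in (6) gives
$$e_t\le L^{t-m}e_m+(L-1)L_{t-m}\le2L^{t-m}.$$
In either case, $e_t\le2L^{t-m}\le\epsilon L^{t-1}\le\epsilon L_t$. ∎

For $L<1$ only the last $m$ steps need high accuracy, because earlier errors decay. For $L>1$ only the first $m$ steps do, because the growing tube absorbs later errors.

To bound the probability of (6), we use three standard facts. Let $G_D\sim\mathcal{GP}(0,k_D)$, and let $A,A'$ be closed, convex, symmetric sets of continuous functions.

- **(G1)** $\Pr(G_D+h\in A)\ge e^{-\|h\|_{k_D}^2/2}\Pr(G_D\in A)$ [13, Lemma 5.2].
- **(G2)** $\Pr(G_D\in A)\ge\Pr(G\in A)$. This is Anderson's inequality [14], since $k-k_D$ is positive semidefinite.
- **(G3)** Every centered Gaussian measure $P$ satisfies $P(A\cap A')\ge P(A)P(A')$ [15].

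The first two are also used in [1]. Regarding $G$ as a stationary process on $\mathbb R^d$, define the *local* small ball exponent
$$\omega_\eta(r):=-\log\Pr\Big(\sup_{\|z\|\le2r}|G(z)|\le\eta r\Big).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $L\neq1$. Let $q\ge1$ and $M=\lceil\sqrt d\,\kappa^{-m}\rceil^d$. If*
$$N\ge\Big(q(m+1)\log M+\log\frac1\delta\Big)\exp\Big(C_D+\phi(|1-L|)+q\sum_{j=0}^m\omega_\eta(\kappa^j)\Big),\tag{8}$$
*then $N$ independent posterior samples form a $q$-cover with probability at least $1-\delta$.*

*Proof.* Take a grid of $M$ points in $\mathcal Z$ with covering radius at most $\kappa^m$. Consider an array $(a_{l,j})$ of grid points, where $1\le l\le q$ and $0\le j\le m$. Call a sample $g$ a *witness* for the array if $h=g-g^\star$ satisfies $\|h\|_\infty\le|1-L|$ and
$$|h|\le\eta\kappa^j\ \text{ on }\ \mathcal Z\cap(a_{l,j}\oplus\mathcal B_{2\kappa^j})\quad\text{for all }l,j.$$
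Each condition is closed, convex and symmetric in $h$. By (G1), (G2), (G3) and stationarity, a sample is a witness with probability at least $p$, where $1/p$ is the exponential factor in (8). Hence the probability that some array has no witness is at most $M^{q(m+1)}e^{-Np}\le\delta$.

Suppose that every array has a witness. Given $q$ queries, round their points from Lemma 1 to the grid. A witness for the resulting array satisfies (6) for all $q$ queries, so it answers them all. ∎

Compared with (4), the global accuracy in (8) is $|1-L|$ instead of $\epsilon$. The union bound runs over short lists of points, so it does not depend on the time or on the input set.

### 3.2 Sample complexity rates

For sufficiently regular kernels, making a sample small on a ball of radius $r$ costs little more than prescribing one value.

**Lemma 2.** *Let $1\le\nu\le\infty$ and $\eta>0$. There is a constant $C_\eta$ such that, for all $r\in(0,1]$,*
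$$\omega_\eta(r)\le\log(1/r)+\tfrac d2\log\log(e/r)+C_\eta.$$

The proof is in Appendix A.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $1\le\nu\le\infty$ and $L\ne1$, and fix $q$. Then $N=\exp((q+o(1))\Lambda(\epsilon))$ independent posterior samples form a $q$-cover with probability at least $1-\delta$. The $o(1)$ term depends only on the kernel, $d,L,q,\delta$ and $C_D$. In particular, $\log N_{\rm iid}\le(1+o(1))\Lambda(\epsilon)$.*

*Proof.* For fixed $\eta$, Lemma 2 bounds the logarithm of the right side of (8) by
$$\tfrac q2m^2|\log\theta|+O(m\log m).$$
By (5), $m=\log(1/\epsilon)/|\log\theta|+O(1)$ if $L<1$, and $m=\log(1/\epsilon)/\log L+O(1)$ if $L>1$. Divide by $\Lambda(\epsilon)$, let $\epsilon\to0$, and then let $\eta\to0$. ∎

The $o(1)$ term is not uniform as $L\to1$. The examples in [1] have Lipschitz constants $0.96$ and $1.0016$, and we claim no numerical improvement at their tolerances.

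## 4 Lower bounds for the sampling-based reachable set

We show that the constant in Corollary 1 is optimal and that its two hypotheses are needed. All systems in this section have $\bar w=0$ and at most two states. We use the following bound on the posterior covariance, proved in Appendix A.

**Lemma 3.** *(a) For $\nu<\infty$, the values of $G_D$ at points of $\mathcal Z$ with mutual distances at least $s\in(0,1]$ have covariance $\succeq cs^{2\nu}I$.*

*(b) For every $m$, there are $m$ points in $\mathcal Z$ at which $G_D$ has covariance $\succeq s_m^2I$, where*
$$s_m=cm^{-\nu/d}\quad(\nu<\infty),\qquad s_m=\exp\big(-Cm^{1/d}\log(m+1)\big)\quad(\nu=\infty).$$

### 4.1 Optimality for $L\ne1$

**Theorem 2.** *Let $L\ne1$. Suppose that $\nu<\infty$, or that $\nu=\infty$ and $d\ge2$. Then $\log N_{\rm any}\ge(1-o(1))\Lambda(\epsilon)$. If also $\nu\ge1$, then*
$$\lim_{\epsilon\to0}\frac{\log N_{\rm any}(\epsilon,L)}{\log^2(1/\epsilon)}=\lim_{\epsilon\to0}\frac{\log N_{\rm iid}(\epsilon,L)}{\log^2(1/\epsilon)}=\frac1{2|\log L|}.$$

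*Proof.* Take $x\in\mathbb R^2$ and $u=(z,v)\in\mathcal Z\times\mathbb R$, with
$$\pi(x,u)=z,\qquad B_d=(1,0)^\top,\qquad f(x,u)=(-v,\ L\|x\|)^\top.$$
Assumption 2 holds for every $g^\star$.

Let $z_0,\dots,z_{m-1}$ be the points of Lemma 3(b), and set $a_m=s_m\sqrt{2C_D/m}$. Draw $b$ uniformly from $[-a_m,a_m]^m$, independently of the models. Let $g^\star-\mu$ be the interpolant of $b$ at these points with least $k_D$-norm. Its squared norm is at most $\|b\|^2/s_m^2\le2C_D$, so Assumption 1 holds.

Apply $u_i=(z_i,g^\star(z_i))$ from $x(0)=0$. The true state stays at zero, whereas
$$\|x^n_m\|^2=\sum_{i=0}^{m-1}L^{2(m-1-i)}\big(g^n(z_i)-g^\star(z_i)\big)^2.$$
Validity therefore requires some $n$ such that
$$|g^n(z_i)-g^\star(z_i)|\le\epsilon L_mL^{i+1-m}\quad\text{for all }i<m.$$
Put $\rho=\min\{L,1/L\}$. Up to order, these tolerances are at most $\epsilon\rho^{-j}/(1-\rho)$ for $j=0,\dots,m-1$. Each model thus confines $b$ to a box, and averaging over $b$ gives
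$$1-\delta\le N\Big(\frac{\epsilon}{(1-\rho)a_m}\Big)^m\rho^{-m(m-1)/2}.$$
Our hypothesis on the kernel implies $\log(1/a_m)=o(m)$. Hence
$$\log N\ge m\log(1/\epsilon)-\tfrac12m^2|\log L|-o(m^2).$$
Choose $m=\lfloor\log(1/\epsilon)/|\log L|\rfloor$. The limits follow from Corollary 1. ∎

In this regime, posterior sampling matches the best designed family of models to leading order in the exponent.

### 4.2 The critical case $L=1$

At $L=1$ errors neither fade nor become negligible. The difficulty in proving a lower bound is that errors of opposite sign can cancel. We prevent this by storing the sign of an error in the state.

**Theorem 3.** *For $L=1$ and every $0<\nu\le\infty$, we have $\log N_{\rm iid}=\Theta(\Phi(\epsilon))=\Theta(\phi(\epsilon))$.*

*Proof.* By (3) and (4), it suffices to prove $\log N_{\rm iid}\ge c\Phi(\epsilon)$.

Take $x=(y,s)\in\mathbb R^2$, $B_d=(1,0)^\top$ and $g^\star=\mu$. The input is $u=(A,z,a)$, where $A$ is a $2\times2$ matrix with $\|A\|\le1$, $z\in\mathcal Z$ and $a\in[-1,1]^d$. Define
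$$\pi(x,u)=\operatorname{proj}_{\mathcal Z}\big(z+a\operatorname{sat}(s/\sqrt d)\big),\qquad f(x,u)=Ax-B_d\,\mu(\pi(x,u)),$$
where $\operatorname{sat}$ clips to $[-1,1]$. Both $\pi$ and $f^\star(x,u)=Ax$ are 1-Lipschitz in $x$. From $x(0)=0$ the true state stays at zero. A sample $\mu+h$ follows $x\mapsto Ax+B_dh(\pi(x,u))$.

Let $S=\operatorname{diag}(-1,1)$. Consider a step with matrix $SA$ that evaluates $h$ at $z^-$, followed by a step with matrix $S$ that evaluates $h$ at $z^+$. This *double step* produces
$$x\mapsto Ax+B_d\big(h(z^+)-h(z^-)\big).$$
With $a=0$ and $z^+=z^-$, it applies $A$ exactly. With $A=I$, both steps leave $s$ unchanged.

Take $2m$ points $z_j^\pm$ from Lemma 3(b), put $\Delta_j=h(z_j^+)-h(z_j^-)$, and fix an integer $T\ge1$. For $j=1,\dots,m$, starting from the current state $(Y,s)$, apply the following inputs.

1. Use one double step to apply $(y,s)\mapsto(0,y)$. The state becomes $(0,Y)$.
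2. Use $T$ double steps with $A=I$, $a=0$ and the points $z_j^\pm$. The state becomes $(T\Delta_j,Y)$.
3. Use one double step to swap the coordinates. The state becomes $(Y,T\Delta_j)$.
4. Use $T$ double steps with $A=I$ and $z=(z_j^++z_j^-)/2$. In each, take first $a=(z_j^--z_j^+)/2$ and then its negative.

If $T|\Delta_j|\ge\sqrt d$, the saturation in phase 4 equals the sign of $\Delta_j$. Each double step of that phase then adds $|\Delta_j|$ to $y$.

These inputs do not depend on $h$, and they take $t=4m(T+1)\le8mT$ steps. If $\min_j|\Delta_j|\ge\sqrt d/T$, the final value of $y$ is $T\sum_j|\Delta_j|$, while the tube radius is $\epsilon t\le8mT\epsilon$.

The vector $\Delta$ has covariance $\succeq2s_{2m}^2I$, so its density is at most $(4\pi s_{2m}^2)^{-m/2}$. A union bound over the samples, followed by $T\to\infty$, gives
$$1-\delta\le N\Pr\Big(\sum_j|\Delta_j|\le8m\epsilon\Big)\le N\frac{(16m\epsilon)^m}{m!\,(4\pi s_{2m}^2)^{m/2}}\le N\Big(\frac{13\epsilon}{s_{2m}}\Big)^m.$$
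For $\nu<\infty$, choose $m=\lfloor c\epsilon^{-d/\nu}\rfloor$ with $c$ so small that the last ratio is at most $1/e$. For $\nu=\infty$, choose $m=\lfloor c(\log(1/\epsilon)/\log\log(1/\epsilon))^d\rfloor$ so that it is at most $\sqrt\epsilon$. In both cases, for small $\epsilon$,
$$(13\epsilon/s_{2m})^m\le e^{-c\Phi(\epsilon)},\tag{9}$$
which proves the claim. ∎

### 4.3 Rough kernels

For $\nu<1$, a typical sample stretches every short interval, even when the true system contracts. An input can then amplify tiny differences until all samples miss the true state together.

**Theorem 4.** *Let $0<\nu<1$ and $L>0$. There are $c,\gamma>0$ such that $\log N_{\rm iid}(\epsilon,L)\ge c\epsilon^{-\gamma}$ for all small $\epsilon$.*

The proof is in Appendix B. Unlike the preceding two proofs, it chooses the input after seeing the samples. Together with (4), it shows that the count is stretched exponential. We do not determine the optimal $\gamma$.

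## 5 Model predictive control

The scheme of [1] deletes a sample for good once its one-step prediction error exceeds $\epsilon+\bar w$. Suppose that $\bar w=0$ and that the visited points $\pi(x(t),u(t))$ are dense in $\mathcal Z$. By continuity, a sample that is never deleted must satisfy $\|g^n-g^\star\|_\infty\le\epsilon$. By Lemma 3(b), the Gaussian density bound and (9), this has probability at most $(\epsilon/s_{2m})^{2m}\le e^{-c\Phi(\epsilon)}$.

Thus a dense run with a surviving sample has probability at most $Ne^{-c\Phi(\epsilon)}$, whatever $L$ is. To benefit from Corollary 1, we select the samples afresh at every step.

### 5.1 MPC formulation

Let $\mathcal X$, $\mathcal U$ and $\mathcal X_{\rm f}$ be compact state, input and terminal sets, and let $H\ge1$ be the horizon. We use the tightenings of [1]:
$$c_i=L^i(\epsilon+\bar w)+2\epsilon L_i,\qquad\mathcal X_i=\mathcal X\ominus\mathcal B_{c_0+\dots+c_{i-1}}\ \ (i<H),\qquad\mathcal X_H=\mathcal X_{\rm f}\ominus\mathcal B_{c_{H-1}}.$$

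**Assumption 3.** $\mathcal X_{\rm f}\subseteq\mathcal X_{H-1}$, and some known $u_{\rm f}\in\mathcal U$ satisfies $f^\star(x,u_{\rm f})\oplus\mathcal B_{\epsilon L_H}\subseteq\mathcal X_H$ for all $x\in\mathcal X_{\rm f}$.

The corresponding condition in [1] is imposed on every sample. Ours concerns the true system and has an additional margin. Given a 1-cover, it can be verified on the samples by enlarging that margin by $\epsilon$.

**Algorithm 1.** Start from a candidate $\boldsymbol v^0\in\mathcal U^H$. At each time $t$:

1. For $0\le i\le H$, set $\mathcal N_{i|t}=\{n\le N:\ x^n_i(x(t),\boldsymbol v^t)\in\mathcal X_i\}$.
2. Choose any $\boldsymbol u^t\in\mathcal U^H$ with
$$x_i^n(x(t),\boldsymbol u^t)\in\mathcal X_i\quad\text{for all }0\le i\le H,\ n\in\mathcal N_{i|t}.\tag{10}$$
3. Apply $u(t)=u^t_0$ and set $\boldsymbol v^{t+1}=(u^t_1,\dots,u^t_{H-1},u_{\rm f})$.

The algorithm imposes exactly those constraints that the candidate satisfies. Any objective may be used in step 2, and every plan that is feasible for all $N$ samples is allowed. Adapting a constraint to the shifted plan is a known way to keep stochastic MPC feasible [17]. Here the issue is whether the remaining constraints still protect the true system.

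### 5.2 Closed-loop safety guarantees

**Theorem 5.** *Let Assumptions 2 and 3 hold, and let the models form a 2-cover. Suppose that one of the following holds for all $0\le i\le H$:*

- *$x_i^n(x(0),\boldsymbol v^0)\in\mathcal X_i$ for all $n$; or*
- *$x^\star_i(x(0),\boldsymbol v^0)\oplus\mathcal B_{\epsilon L_i}\subseteq\mathcal X_i$.*

*Then (10) is feasible at all times, every $\mathcal N_{i|t}$ is nonempty, and $x(t)\in\mathcal X$, $u(t)\in\mathcal U$ for all $t$.*

*Proof.* The candidate always satisfies (10). We prove by induction the statement

> $(P_t)$: for each $i\le H$, every model that answers $(x(t),\boldsymbol v^t,i)$ belongs to $\mathcal N_{i|t}$.

Either initial condition gives $(P_0)$. Assume $(P_t)$. For each $i$, some model answers both $(x(t),\boldsymbol v^t,i)$ and $(x(t),\boldsymbol u^t,i)$. It belongs to $\mathcal N_{i|t}$, so (10) implies
$$x^\star_i(x(t),\boldsymbol u^t)\in\mathcal X_i\oplus\mathcal B_{\epsilon L_i}.\tag{11}$$
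For $i=0$, this says that $x(t)\in\mathcal X$.

Let $y_i=x_i^\star(x(t+1),\boldsymbol v^{t+1})$. Assumption 2 gives
$$\|y_i-x^\star_{i+1}(x(t),\boldsymbol u^t)\|\le L^i\bar w,\qquad i<H.\tag{12}$$
Since $\epsilon L_{i+1}+L^i\bar w+\epsilon L_i=c_i$, equations (11) and (12) yield
$$y_i\oplus\mathcal B_{\epsilon L_i}\subseteq\mathcal X_{i+1}\oplus\mathcal B_{c_i}\subseteq\mathcal X_i,\qquad i<H.$$
For $i=H-1$ the middle set lies in $\mathcal X_{\rm f}$. Thus $y_{H-1}\in\mathcal X_{\rm f}$, and Assumption 3 gives $y_H\oplus\mathcal B_{\epsilon L_H}\subseteq\mathcal X_H$. These inclusions imply $(P_{t+1})$. ∎

Under Assumption 1, with $\nu\ge1$ and $L\ne1$, Corollary 1 supplies the 2-cover with probability at least $1-\delta$ from $\exp((2+o(1))\Lambda(\epsilon))$ samples. They are drawn once, and their number depends on neither $H$ nor the duration of operation. We do not claim that this number is optimal for MPC.

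### 5.3 Performance

**Assumption 4.** The stage cost $\ell$ is continuous. Both $\ell$ and the terminal cost $V_{\rm f}$ are $L_\ell$-Lipschitz in $x$. For a constant $\ell_s$ and all $x\in\mathcal X_{\rm f}$,
$$V_{\rm f}(f^\star(x,u_{\rm f}))-V_{\rm f}(x)\le\ell_s-\ell(x,u_{\rm f}).$$

Costs summed over changing sample sets cannot be compared across time. We therefore measure a plan against the candidate, as in robust baseline regret [18]. Write $\ell^n_i(\boldsymbol u)=\ell(x^n_i(x(t),\boldsymbol u),u_i)$ for $i<H$ and $\ell^n_H(\boldsymbol u)=V_{\rm f}(x^n_H(x(t),\boldsymbol u))$. Define
$$J_t(\boldsymbol u)=\sum_{i=0}^H\max_{n\in\mathcal N_{i|t}}\big[\ell_i^n(\boldsymbol u)-\ell_i^n(\boldsymbol v^t)\big].$$
Since $J_t(\boldsymbol v^t)=0$, minimizing $J_t$ subject to (10) gives $J_t(\boldsymbol u^t)\le0$.

**Theorem 6.** *Let the hypotheses of Theorem 5 and Assumption 4 hold. If $J_t(\boldsymbol u^t)\le0$ for all $t$, then*
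$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(x(t),u(t))\le\ell_s+L_\ell\Big(\bar wL_H+2\epsilon\sum_{i=0}^HL_i\Big).$$

The proof is in Appendix C. As in [1, Theorem 4], the excess cost is linear in $\bar w$ and $\epsilon$.

## 6 Conclusion

For Matérn kernels with $\nu\ge1$, and for the squared-exponential kernel with $d\ge2$, the leading term in the exponent of the worst-case sample count depends on $L$ and $\epsilon$ alone whenever $L\ne1$. The small ball exponent gives the right order at $L=1$, and rougher kernels need a stretched exponential number of samples for every $L$. Letting samples return carries the quasi-polynomial bound over to MPC. The transition as $L\to1$ jointly with $\epsilon\to0$, and the exact exponent for $\nu<1$, remain open.

## Appendix A. Gaussian estimates

*Proof of Lemma 2.* For $\nu\ge1$, the spectral density of $G$ satisfies $\widehat k(\xi)\le C(1+\|\xi\|)^{-d-2}$. Let $V$ be the gradient at zero of the part of $G$ with frequencies $\|\xi\|\le1/r$. Each coordinate of $V$ has variance at most
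$$\int_{\|\xi\|\le1/r}\|\xi\|^2\,\widehat k(\xi)\,d\xi\le C\log(e/r).$$
For $a\in\mathcal B_2$, define the centered Gaussian process
$$Y(a)=\frac{G(ra)-G(0)}r-a^\top V.$$
Its increments satisfy
$$\mathbb E|Y(a)-Y(b)|^2=r^{-2}\int\big|e^{ir\xi^\top a}-e^{ir\xi^\top b}-ir\xi^\top(a-b)\mathbf 1_{\|\xi\|\le1/r}\big|^2\,\widehat k(\xi)\,d\xi.$$
For $\|\xi\|\le1/r$, the squared modulus is at most $4r^4\|\xi\|^4\|a-b\|^2$. For $\|\xi\|>1/r$, it is at most $2r\|\xi\|\|a-b\|$. Integration gives $\mathbb E|Y(a)-Y(b)|^2\le C\|a-b\|$, uniformly in $r$.

By Dudley's entropy bound, the expected oscillation of $Y$ on a ball of radius $\varrho$ is at most $C\sqrt\varrho$. Hence $\mathcal B_2$ can be covered by a number of balls independent of $r$, on each of which the oscillation is at most $\eta/6$ with probability at least $1/2$. The values at their centers have bounded variance, since $Y(0)=0$. By (G3),
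$$\Pr\big(\sup|Y|\le\eta/3\big)\ge c_\eta>0.$$
Intersect this event with $|G(0)|\le\eta r/3$ and with $|V_i|\le\eta/(6\sqrt d)$ for all $i$. On the intersection, $|G|\le\eta r$ throughout $\mathcal B_{2r}$. By (G3) again, its probability is at least $c'_\eta\,r\,(\log(e/r))^{-d/2}$. ∎

*Proof of Lemma 3.* These are standard types of eigenvalue bounds [16, Chapter 12], and we include short proofs. The covariance matrix $\Sigma$ at points $z_i$ satisfies
$$a^\top\Sigma a=\sup\Big\{\Big(\sum\nolimits_ia_ih(z_i)\Big)^2:\ \|h\|_{k_D}\le1\Big\}.\tag{13}$$
By (2), $\|h\|_{k_D}\le C\|h\|_k$. It therefore suffices to treat the prior.

For (a), take a smooth function $\chi$ supported in the interior of $\mathcal B_{1/2}$ with $\chi(0)=1$. Set $h=\sum_ia_i\chi((\cdot-z_i)/s)$. The supports are disjoint, so the Sobolev norms satisfy
$$\|h\|^2_{H^p}\le Cs^{d-2p}\|a\|^2$$
for integers $p\ge0$, and by interpolation for real $p\geq0$. The Matérn norm is bounded by a multiple of the $H^{\nu+d/2}(\mathbb R^d)$ norm. Thus $\|h\|_k^2\le Cs^{-2\nu}\|a\|^2$, and (13) proves (a). A regular grid gives (b) for $\nu<\infty$.

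For $\nu=\infty$, let $l$ be the length scale, $n=\lceil m^{1/d}\rceil$, and $t_i=i/(nl)$ for $0\le i<n$. Put $W=(t_i^j)_{0\le i,j<n}$ and $E=\operatorname{diag}(e^{-t_i^2/2})$. Expanding $e^{t_it_j}$ gives
$$K_1:=\big(e^{-(t_i-t_j)^2/2}\big)_{i,j}\succeq EWW^\top E/(n-1)!.$$
The entries of $W^{-1}$ are coefficients of Lagrange polynomials and are bounded by $(n(l+1))^{n-1}$. Hence $K_1\succeq e^{-Cn\log(n+1)}I$. The covariance on the product grid is a constant multiple of $K_1^{\otimes d}$. Keeping any $m$ of its points proves (b). ∎

## Appendix B. Proof of Theorem 4

**The system.** Take a scalar state, $B_d=1$, $g^\star=\mu$, and
$$\pi(x,u)=(\operatorname{dist}(x,2\mathbb Z),0,\dots,0).$$
Let $F_0=0,F_1,F_2,\dots$ be a sequence that is dense, for locally uniform convergence, in the $L$-Lipschitz functions vanishing at zero. For $u\in[0,\infty)$, let $f^\star(\cdot,u)$ interpolate this sequence linearly, and set $f=f^\star-\mu\circ\pi$.

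From $x(0)=0$ the true state stays at zero. Under an integer input $u$, sample $n$ follows $x\mapsto F_u(x)+\psi_n(x)$, where $\psi_n=(g^n-\mu)\circ\pi$.

**Samples stretch intervals.** Fix $\beta\in(\nu,1)$ and put $a=(\beta-\nu)/\nu$. Call $\psi_n$ *$r$-stretching* if it maps every interval of length $l\le r$ onto an interval of length at least $l^\beta$. We claim that, for $r\le1$,
$$\Pr(\psi_n\text{ is not }r\text{-stretching})\le Ce^{-cr^{-a}}.\tag{14}$$

An interval of length $l\le1$ contains a dyadic interval of length $s\in(l/4,l/2]$. The map $\pi$ sends it isometrically onto one of $1/s$ segments of $\mathcal Z$. If stretching fails, $g^n-\mu$ oscillates by less than $4s^\beta$ on such a segment.

Place $m+1$ equally spaced points on the segment, where $m=\lfloor c_1s^{-a}\rfloor$. By Lemma 3(a), the $m$ differences from the first value have covariance $\succeq c(s/m)^{2\nu}I$. Moreover, $(s/m)^\nu\ge c_1^{-\nu}s^\beta$. The density bound shows that the small oscillation has probability at most $(Cc_1^\nu)^m\le e^{-m}$ for small $c_1$. This bound is trivial if $m=0$. Summing over the segments and over dyadic $s\le r$ proves (14).

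**One input defeats all stretching samples.** Apply $u_0=0$. The states $x_1^n=\psi_n(0)$ are independent nondegenerate Gaussians. Take $\tau=cN^{-2}$, with $c$ small enough that $L\tau\le1/e$ and that the points $0,x_1^1,\dots,x_1^N$ are $\tau$-separated except with probability $(1-\delta)/2$.

On the separation event, any values $F(x_1^n)\in[0,L\tau]$ are attained by a piecewise linear $L$-Lipschitz function $F$ with $F(0)=0$. Using $F$ in the second step places each $x_2^n$ at any chosen point of an interval $I_n$ of length $L\tau$, simultaneously for all $n$.

Afterwards apply the zero input for $j$ steps, where $j$ is the least nonnegative integer with $(L\tau)^{\beta^j}\ge1/e$. With $t=j+2$ and $b=\log(1+L)/\log(1/\beta)$, we have
$$L_t\le(1+L)^t\le C(\log(eN))^b.\tag{15}$$

Set $r=3\epsilon L_t$. Suppose that $r\le1/e$ and that all samples are $r$-stretching. By induction, the image of $I_n$ under $j$ iterations of $\psi_n$ has length at least $\min\{r,(L\tau)^{\beta^j}\}=r$. It therefore contains a point of modulus at least $r/2>\epsilon L_t$.

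Choose $F$ so that every sample ends at such a point. These finitely many strict inequalities persist when $F$ is replaced by a sufficiently close $F_u$. The models are then not valid.

**The bound.** By (14), validity with probability at least $1-\delta$ forces
$$r>1/e\qquad\text{or}\qquad(1-\delta)/2\le CNe^{-cr^{-a}}.$$
In both cases $r^{-a}\le C\log(eN)$. With (15), this gives $\epsilon^{-a}\le C(\log(eN))^{1+ab}$. The theorem follows with $\gamma=a/(1+ab)$. ∎

## Appendix C. Proof of Theorem 6

Define the noise-free true cost
$$V(x,\boldsymbol u)=\sum_{i=0}^{H-1}\ell(x_i^\star(x,\boldsymbol u),u_i)+V_{\rm f}(x^\star_H(x,\boldsymbol u)).$$
The proof of Theorem 5 provides, at each stage $i$, a model in $\mathcal N_{i|t}$ that answers the queries for both $\boldsymbol u^t$ and $\boldsymbol v^t$. Therefore
$$V(x(t),\boldsymbol u^t)-V(x(t),\boldsymbol v^t)\le J_t(\boldsymbol u^t)+2L_\ell\,\epsilon\sum_{i=0}^HL_i.$$
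That proof also gives $y_{H-1}\in\mathcal X_{\rm f}$. Assumption 4 and (12) then yield
$$V(x(t+1),\boldsymbol v^{t+1})\le V(x(t),\boldsymbol u^t)-\ell(x(t),u(t))+\ell_s+L_\ell\,\bar wL_H.$$
Add the two inequalities, use $J_t(\boldsymbol u^t)\le0$, and sum over $t<T$. The function $V$ is continuous and hence bounded on $\mathcal X\times\mathcal U^H$. Dividing by $T$ and letting $T\to\infty$ proves the bound. ∎
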